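# Exact Unlearning of an Arbitrary Black-Box Teacher at the Leading-Order Label Cost of Ordinary Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a student benefit from a black-box teacher and still provably retain nothing of the teacher's training data? The existing certificate for this setting assumes that the teacher was trained by a stable algorithm with known constants. We show that no assumption on the teacher is needed if the learner can obtain true labels for a small, secret, random part of the retained inputs.

For every finite student class $\mathcal H$ and bounded loss, we construct a mechanism whose output distribution is **exactly the same for every teacher**. It therefore gives $(0,0)$-certified unlearning for all deletions from the teacher's data at once. If the teacher has error $\eta$, which need not be known, the mechanism reaches excess risk $\alpha$ with
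$$O(\eta d/\alpha^2)+\widetilde O(d^2/\alpha)$$
true labels, where $d$ is $\log|\mathcal H|$ or, in binary classification, the VC dimension. Without a teacher, the minimax cost is $\Theta(d/\alpha^2)$.

We also prove a lower bound of $\Omega(\eta d/\alpha^2+d/\alpha)$, whose leading term holds even when no certificate is required. At high accuracy, erasing the teacher completely thus costs only a constant factor in labels. The result is information-theoretic, and the power of $d$ in the lower-order term remains open.

## 1 Introduction

A distilled student inherits more than accuracy from its teacher. It can inherit membership information (Jagielski et al., 2023), watermarks (Sander et al., 2024), and traits unrelated to the distillation data (Cloud et al., 2025). This is a problem when some of the teacher's training data must be forgotten and the teacher can only be queried.

Anonymous (2026) formalized this problem and proposed CKDU. That mechanism bounds how far retraining could move the teacher, propagates the bound through student training, and adds enough noise to hide the difference. It needs the teacher's optimizer, step sizes, and Lipschitz and smoothness constants. Its noise grows with the forget set and, for non-convex students, can grow exponentially with training time. The user of a black-box teacher rarely knows these constants, and the teacher may not be stable at all.

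We ask what is possible when nothing is known about the teacher. The retrained teacher could then be any function, so the student's distribution must be almost independent of the teacher. This seems to make the teacher useless. However, the teacher can still reduce the number of true labels needed to *sample from that fixed distribution*. We determine this saving to leading order.

The natural approach is to label everything with the teacher and remove its bias using a few true labels. The estimated risks then have the correct means. Their fluctuations still depend on where the teacher errs, and so does the selected student. Hiding these fluctuations under more noise costs extra powers of $d$ in the leading term. Our mechanism cancels their dependence on the teacher instead.

The contributions are as follows.

- **An exact certificate with no teacher assumptions.** It holds for arbitrary finite student classes, without convexity or smoothness, and comes with an excess-risk guarantee (Thm. 5.4).
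- **An optimal leading term.** Up to a constant, the cost $\eta d/\alpha^2$ is necessary even for uncertified learners. Certified learners also need $\Omega(d/\alpha)$ labels when the teacher is perfect (Thm. 5.5).
- **A method for removing the teacher from the noise.** An online sampling rule makes the covariance of exponentially many risk estimates nearly independent of the teacher (Thm. 5.2). A randomized series then corrects the remaining discrepancy while keeping all probabilities positive (Thms. 5.1 and 5.3).

## 2 Related Works

**Unlearning.** Most certified methods control the training run from which data is removed (Guo et al., 2020; Sekhari et al., 2021; Koloskova et al., 2025). Near-optimal rates are known for smooth strongly convex losses (Regehr et al., 2026). Sharding gives exact unlearning (Bourtoule et al., 2021) and has been extended to distillation (Quan et al., 2025), but it retrains part of the teacher. CKDU is the closest work that leaves the teacher frozen.

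**Learning from predicted labels.** Our debiased estimate is the one used in prediction-powered inference (Angelopoulos et al., 2023). Related work studies active label collection (Zrnic & Candès, 2024), optimization (Sfyraki & Wang, 2026), and weak and strong labelers (Zhang & Chaudhuri, 2015). These works control error or coverage, and their outputs still depend on the predictor.

One can obtain a certificate by combining the debiased estimate with the exponential mechanism (McSherry & Talwar, 2007). The usual sensitivity analysis requires uniform accuracy $\varepsilon\alpha/d$, which gives the leading term $\eta d^3/(\varepsilon\alpha)^2$. Replicable learners for finite classes also pay an extra power of $d$ (Bun et al., 2023).

**Techniques.** Subtracting the sampling covariance from injected noise is known as covariance correction in stochastic-gradient sampling (Ma et al., 2015; Das et al., 2023). Sampling accurately from unbiased estimates goes back to Bernoulli factories (Keane & O'Brien, 1994); see Chen et al. (2026) for recent guarantees. The bounds of Das et al. and Chen et al. involve the ambient dimension or the Euclidean size of the noise. Both are exponential in $d$ in our setting.

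Our sampling rule uses ideas from approachability (Blackwell, 1956) and the dense model theorem (Reingold et al., 2008). Interpolation with softmax derivative bounds follows Chatterjee (2005) and Chernozhukov et al. (2013). Making a sampler exact through a rare brute-force step is also a known device (Göbel et al., 2024).

## 3 Problem Formulation

The retained data is a pool of $n\ge2$ inputs, and $\mathbb E_x$ denotes the average over the pool. Let $\mathcal P_K$ be the probability simplex on $K$ classes. Each input has a true label $y(x)\in\mathcal P_K$, usually a one-hot vector. Inputs are free, and reading a true label costs one unit.

The teacher is an arbitrary map $f$ from the pool to $\mathcal P_K$. It may have been trained on the forget set, on the pool, or on anything else. Its residual and its error are
$$r(x)=y(x)-f(x),\qquad \eta=\mathbb E_x\|r(x)\|_2^2 .$$
Note that $\|r(x)\|_2^2\le2$. For hard labels and predictions, $\eta$ is twice the misclassification rate.

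A student $h\in\mathcal H$ has a known payoff vector $A_h(x)\in\mathbb R^K$, whose entries are the payoffs, or negated losses, for the $K$ labels. Its utility is
$$U_h=\mathbb E_x\langle A_h(x),y(x)\rangle .$$
A mechanism $\mathcal U(f,y)$ reads $f$, adaptively buys labels, and releases a student $\hat h$. Only $\hat h$ is released. The mechanism is **$\alpha$-accurate** if $\mathbb E\,U_{\hat h}\ge\max_hU_h-\alpha$ for every $f$ and $y$.

We use the certificate of Anonymous (2026, Def. 3.1), with no restriction on the original teacher $f$ or the retrained teacher $f_r$.

**Definition 3.1 (Assumption-free certificate).** A mechanism $\mathcal U$ is $(\varepsilon,\delta)$-certified if there is an algorithm $\overline{\mathcal A}$ such that, for all $y,f,f_r$ and all $S\subseteq\mathcal H$,
$$\mathbb P(\mathcal U(f,y)\in S)\le e^\varepsilon\,\mathbb P(\overline{\mathcal A}(y,f_r)\in S)+\delta,$$
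and the same holds with the two algorithms exchanged.

Applying the definition twice gives, for any teachers $f$ and $f'$,
$$\mathbb P(\mathcal U(f,y)\in S)\le e^{2\varepsilon}\,\mathbb P(\mathcal U(f',y)\in S)+(1+e^\varepsilon)\delta. \tag{1}$$
In particular, a constant teacher yields nearly the same student distribution as the best teacher. Under this certificate, a good teacher can only save resources. This is why we measure its value in labels.

## 4 Methodology

**Assumption 4.1 (Student side).** The class $\mathcal H$ is finite, and $\|A_h(x)\|_2\le1$ for all $h$ and $x$.

There is no teacher-side assumption.

Let $A(x)$ be the $|\mathcal H|\times K$ matrix with rows $A_h(x)^\top$. Put $\Sigma=\mathbb E_xAA^\top$ and let $W\sim\mathcal N(0,\Sigma)$. Fix numbers $d$ and $w>0$ with
$$d\ge\max\{2,\log|\mathcal H|\},\qquad \mathbb E\max_hW_h\le w\le\sqrt{2d}.$$
The choice $w=\sqrt{2d}$ is always valid, since each $W_h$ has variance at most one.

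Let $\alpha\in(0,1)$. If $n<6/\alpha$, the mechanism buys every label and returns the first maximizer of $U$. Otherwise it uses the parameters
$$\lambda=\frac{3d}{\alpha},\qquad N=\frac{9w^2}{\alpha^2},\qquad s=\frac{\lambda^2}{N}=\frac{d^2}{w^2}\ge1,$$
$$J=\lceil\log 4n\rceil,\qquad \kappa=\frac1{1600J^2},\qquad D=s+3d+\log 12n,$$
$$a=\frac{\kappa}{\sqrt{512JDs}},\qquad \pi_0=\frac{\sqrt2\,\lambda}{a}.$$

**The reference distribution.** Write $G_h(u)=e^{u_h}/\sum_{h'}e^{u_{h'}}$ for $u\in\mathbb R^{\mathcal H}$, and define
$$M(h)=\mathbb E\,G_h(\lambda U+\sqrt s\,W),\qquad M^\circ(h)=\Big(1-\frac1n\Big)M(h)+\frac1{n|\mathcal H|}. \tag{2}$$
The certifying algorithm samples from $M^\circ$. It uses all the true labels and no teacher.

**Sampling.** A *sample at rate $\pi$* contains each input $x$ an independent $\mathrm{Poisson}(\pi(x)/n)$ number of times. We buy the labels of these inputs, at expected cost at most $\mathbb E_x\pi$. Every sample below uses fresh randomness.

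**Learning where to sample.** Debiasing at rate $\pi$ creates the covariance $\mathbb E_x[Arr^\top A^\top/\pi]$, which depends on the teacher. We want to approximate it entrywise by a known matrix $\mathbb E_x[A\Psi A^\top]/N$ with $0\preceq\Psi(x)\preceq I$. Such a matrix can be completed to $\Sigma/N$ by adding Gaussian noise.

A pilot phase chooses $\pi$ and $\Psi$ together. For each test $\tau=(\sigma,h,h')\in\{\pm1\}\times\mathcal H^2$, let
$$B_\tau(x)=\tfrac\sigma2\big(A_h(x)A_{h'}(x)^\top+A_{h'}(x)A_h(x)^\top\big).$$
The pilot uses
$$b=\frac{a^2}{s}=\frac{2N}{\pi_0^2},\qquad \gamma=\frac{\kappa}{4s},\qquad \theta=\frac{\gamma}{8b},\qquad T=\Big\lceil\frac4b\Big\rceil .$$

**Correction operators.** For a smooth function $F$ on $\mathbb R^{\mathcal H}$, put
$$R_vF(u)=F(u+v)-F(u)-\partial_vF(u)-\tfrac12\partial_v^2F(u).$$
For a matrix $\Delta$ and a finitely supported signed measure $\nu$ on $[-1,1]^{\mathcal H}$, define
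$$\mathcal C[\Delta,\nu]F=\tfrac12\langle\Delta,\nabla^2F\rangle-\int R_vF\,d\nu(v),\qquad 
\|\mathcal C[\Delta,\nu]\|=\max_{h,h'}|\Delta_{hh'}|+\int\|v\|_\infty^3\,d|\nu|.$$
The operator is linear in $(\Delta,\nu)$, and $\|\cdot\|$ is a seminorm on such pairs.

**Algorithm 1.** With probability $1-2/n$, run Steps 1–4. Otherwise run Step 5.

1. **Estimate the error.** Draw a sample at rate $\pi_0$ and set $\bar\eta=\big(2\sum\|r(x)\|_2^2+4D\big)/\pi_0$, summing over the sample.

2. **Run the pilot.** Start with $Z_\tau=0$ for all $\tau$. For $t=1,\dots,T$:
   - Let $q_{t,\tau}\propto e^{\theta Z_\tau}$ be a probability vector, and put $g_t(x)=\sum_\tau q_{t,\tau}B_\tau(x)$.
   - Let $\Psi_t(x)$ project onto the positive eigenspaces of $g_t(x)$, and put $p_t(x)=\operatorname{tr}(\Psi_t(x)g_t(x))$.
   - Set $\pi_t(x)=\pi_0+N\bar\eta\,\big(1+p_t(x)/\mathbb E_xp_t\big)$, with $0/0=0$.
   - Draw a sample at rate $\pi_t/T$ and update
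   $$Z_\tau\leftarrow Z_\tau+\sum_{x\in\text{sample}}\frac{N\,r(x)^\top B_\tau(x)r(x)}{\pi_t(x)^2}-\frac1T\,\mathbb E_x\operatorname{tr}(\Psi_tB_\tau).$$

   Finally, set $\Gamma=\frac sT\sum_t\mathbb E_xA\Psi_tA^\top$, so that $0\preceq\Gamma\preceq s\Sigma$.

3. **Form noisy scores.** A *batch of weight $c$* consists of one sample at rate $c\pi_t/T$ for each $t$. An input $x$ in the $t$-th sample yields the jump $v=\lambda A(x)r(x)/\pi_t(x)$. Draw a batch of weight one and set
$$u=\lambda\,\mathbb E_xAf+\sum v+\mathcal N(0,s\Sigma-\Gamma).$$

4. **Correct and release.** For $i=1,\dots,J-1$, draw a batch of weight $1/J$ and let $\nu_i$ put mass $J$ on each of its jumps. Set $\mathcal C_i=\mathcal C[\Gamma-\int vv^\top d\nu_i,\ \nu_i]$, and replace it by zero if $\|\mathcal C_i\|>\kappa$. Release $h$ with probability
$$Q(h)=\sum_{j=0}^{J-1}\frac1{j!}\,(\mathcal C_1\cdots\mathcal C_jG_h)(u). \tag{3}$$

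5. **Make the distribution exact.** Buy all $n$ labels. They determine the output distribution $P$ of Steps 1–4. Release a draw from $\frac n2\big(M^\circ-(1-\frac2n)P\big)$.

Every jump satisfies $\|v\|_\infty\le a\le1$. Thms. 5.1 and 5.3 show that Steps 4 and 5 use valid probability distributions.

## 5 Theoretical Principles

We first bound the effect of correction operators on the student distribution. We then show that the operator created by the teacher is small, and combine the two bounds.

**Theorem 5.1 (Student sensitivity to corrections).** For $1\le j\le J$, any correction operators $\mathcal C_1,\dots,\mathcal C_j$, and all $h$ and $u$,
$$\frac1{j!}\,\big|\mathcal C_1\cdots\mathcal C_jG_h(u)\big|\le3^{-j}\,G_h(u)\prod_{i=1}^j\frac{\|\mathcal C_i\|}{\kappa}.$$
In particular, (3) is always a probability distribution.

*Proof.* See App. B. □

This bound does not depend on $|\mathcal H|$, and it uses only entrywise control of the covariance. The pilot supplies that control.

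Given Steps 1 and 2, the jumps in a batch of weight $c$ form a Poisson process. Write its intensity as $c\nu$, and define
$$\mathcal C_\star=\mathcal C\Big[\Gamma-\int vv^\top d\nu,\ \nu\Big].$$

**Theorem 5.2 (Covariance matching for an arbitrary teacher).** For all $f$ and $y$, with probability at least $1-3|\mathcal H|^2e^{-D}$ over Steps 1 and 2,
$$\int\|v\|_\infty^2\,d\nu\le s\qquad\text{and}\qquad\|\mathcal C_\star\|\le\kappa/2.$$

*Proof.* See App. C. □

The pilot does not need to locate the teacher's errors. It samples heavily wherever an error would increase the tests that are currently most violated.

**Theorem 5.3 (End-to-end comparison).** For all $f$ and $y$, the output distribution $P$ of Steps 1–4 satisfies
$$P(h)\le\Big(1+\frac1n\Big)M(h)+\frac1{n|\mathcal H|}\qquad\text{for every }h.$$
Consequently, $(1-2/n)P\le M^\circ$.

*Proof.* See App. D.1. □

We can now state the main result.

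**Theorem 5.4 (Exact unlearning of the teacher).** Under Assumption 4.1, the mechanism has the following properties.

1. For every $y$, its output distribution is the same for all teachers. Hence it is $(0,0)$-certified.
2. It is $\alpha$-accurate.
3. For a teacher with error $\eta$, its expected number of labels is at most
$$\frac{108\,\eta w^2}{\alpha^2}+C\,\frac d\alpha\Big(\frac{d^2}{w^2}+\log n\Big)\log^{5/2}n, \tag{4}$$
where $C$ is an absolute constant.

*Proof.* See App. D.2. □

With $w^2=2d$, the bound (4) is $O(\eta d/\alpha^2)+\widetilde O(d^2/\alpha)$. Here $\widetilde O$ hides only powers of $\log n$. A bad teacher increases the cost, but it cannot affect the certificate or the accuracy.

**Theorem 5.5 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $0<\alpha\le1/100$ and $\eta_0\in[0,1]$. For every sufficiently large multiple $n$ of $2k$, there is a class of $2^k$ binary classifiers, of VC dimension $k$, on which every $\alpha$-accurate, $(1,1/10)$-certified mechanism buys at least
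$$c\Big(\frac{\eta_0k}{\alpha^2}+\frac k\alpha\Big)$$
labels in expectation, for some $f$ and $y$ with $\eta\le\eta_0$. If $\eta_0\ge400\alpha$, the bound $c\,\eta_0k/\alpha^2$ holds without any certificate.

*Proof.* See App. E. □

## 6 Consequences

**Classification.** For binary classifiers, take $A_h(x)$ to be the one-hot vector of $h(x)$. Suppose the class has VC dimension $V\ge1$. By Sauer's lemma, it induces at most $(en)^V$ classifiers on the pool. Dudley's inequality and the covering bound for VC classes give $\mathbb E\max_hW_h=O(\sqrt V)$ (Vershynin, 2018, Ch. 8). Thus (4) becomes
$$O(\eta V/\alpha^2)+\widetilde O(V^2/\alpha).$$
On large pools, whenever $\alpha\le\eta/(V\operatorname{polylog}n)$, the minimax label cost is therefore $\Theta(\eta V/\alpha^2)$. This holds with no certificate, with an approximate certificate, and with an exact one.

**Deletion requests.** A request that concerns only the teacher's data needs no action, whatever its size. The released student already has the distribution it would have had with the retrained teacher. If a request removes pool points, we rerun the mechanism on the smaller pool with the same frozen teacher.

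**Other inherited information.** For fixed retained data, the student is statistically independent of the teacher. No test on its parameters can detect a watermark, backdoor or memorized record that came from the teacher. This holds even if the tester knows every true label and designed the teacher.

**Soft labels.** Bounded cross-entropy satisfies Assumption 4.1 after rescaling, and $y$ may be any trusted source of soft labels. If $y$ is a retrained teacher that is expensive to query, then (2) is a noisy distillation from that teacher. In this case $\eta$ is the mean squared change caused by retraining.

## 7 Conclusion

Certified unlearning from a black-box teacher does not require a stable teacher or any knowledge of its training. The teacher's influence on the student distribution can be removed exactly, while its label savings are kept to leading order. It remains open whether the lower-order term can be reduced from $d^2/\alpha$ to $d/\alpha$.

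## Limitations Statement

The mechanism enumerates the student class and is not computationally efficient. Step 5 also assumes exact real computation; without that step, the output is within total variation $2/n$ of the reference. Our bound improves on teacher-free learning only when $\alpha$ is below roughly $1/d$. The number and identities of the purchased labels depend on the teacher and must remain secret. As in CKDU, the reference is randomized. We report no experiments.

# Appendix

## A Preliminaries

We use the inequality $e^z\le1+z+z^2$ for $|z|\le1$. Let $Y$ be the sum of a function $\zeta$ over a Poisson process with finite intensity $\Lambda$. Then $\mathbb EY=\int\zeta\,d\Lambda$ and $\log\mathbb Ee^{\beta Y}=\int(e^{\beta\zeta}-1)\,d\Lambda$. Hence
$$\log\mathbb E\,e^{\beta(Y-\mathbb EY)}\le\beta^2\int\zeta^2\,d\Lambda\qquad\text{whenever }|\beta\zeta|\le1. \tag{5}$$

## B Proof of Theorem 5.1

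We first show that, for every $\ell\ge0$,
$$\sum_{h_1,\dots,h_\ell}\big|\partial_{h_1}\cdots\partial_{h_\ell}G_h\big|\le2^\ell\,\ell!\;G_h. \tag{6}$$
Let $F=\prod_iG_i^{k_i}$ be a monomial of degree $k$. Then $\partial_iF=k_iF-kG_iF$. Summed over $i$, the absolute values of these terms total $2kF$. Each term is a multiple of a monomial of degree at most $k+1$. Starting from $G_h$, the $\ell$-th differentiation therefore multiplies the total absolute value of all terms by at most $2\ell$. This proves (6).

Taylor's formula gives
$$R_vF(u)=\tfrac12\int_0^1(1-t)^2\,\partial_v^3F(u+tv)\,dt .$$
Expand the product of operators using this identity. Then $\mathcal C_1\cdots\mathcal C_jG_h(u)$ is a finite sum of integrals of terms
$$\langle\mathsf T,\nabla^\ell G_h(u+z)\rangle,\qquad \ell\le3j,\quad\|z\|_\infty\le j.$$
Each $\mathsf T$ is a tensor product of factors $\Delta_i$ or $v^{\otimes3}$. The largest absolute entry of $\mathsf T$, integrated against the absolute coefficients of the expansion, totals at most $\prod_i\|\mathcal C_i\|$.

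Also $G_h(u+z)\le e^{2\|z\|_\infty}G_h(u)$. By (6) and $(3j)!/j!\le(3j)^{2j}$,
$$\frac1{j!}|\mathcal C_1\cdots\mathcal C_jG_h(u)|\le(72e^2J^2)^j\,G_h(u)\prod_i\|\mathcal C_i\| .$$
Since $72e^2J^2\kappa=72e^2/1600<1/3$, the stated bound follows.

In (3), the terms with $j\ge1$ have total absolute value at most $G_h(u)/2$, so $Q(h)>0$. Correction operators annihilate constants and $\sum_hG_h=1$. Hence $\sum_hQ(h)=1$. □

## C Proof of Theorem 5.2

### C.1 The error estimate

Let $Y=\frac12\sum\|r(x)\|_2^2$, summed over the sample of Step 1. Since $1-e^{-z}\ge z/2$ on $[0,1]$, we have $\mathbb Ee^{-Y}\le e^{-\pi_0\eta/4}$. By Markov's inequality,
$$\mathbb P(\bar\eta<\eta)=\mathbb P(Y<\pi_0\eta/4-D)\le e^{-D}.$$
Condition on any outcome of Step 1 with $\bar\eta\ge\eta$. Because $\pi_t\ge N\bar\eta$, we have
$$N\,\mathbb E_x\big[\|r\|_2^2/\pi_t\big]\le1\qquad\text{for every }t. \tag{7}$$
It follows that
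$$\int\|v\|_\infty^2\,d\nu\le\frac{\lambda^2}{T}\sum_t\mathbb E_x\frac{\|r\|_2^2}{\pi_t}\le s,\qquad\int\|v\|_\infty^3\,d\nu\le as\le\frac\kappa4. \tag{8}$$
The last inequality uses $D\ge s$.

### C.2 The drift of the pilot

Let $X_{t,\tau}$ be the increment of $Z_\tau$ in round $t$, and let $\mathbb E_{t-1}$ denote expectation given the earlier rounds. Then $\mathbb E_{t-1}X_{t,\tau}=m_{t,\tau}/T$, where
$$m_{t,\tau}=\mathbb E_x\Big[\frac{N\,r^\top B_\tau r}{\pi_t}-\operatorname{tr}(\Psi_tB_\tau)\Big].$$
We have $|r^\top B_\tau r|\le\|r\|_2^2$ and $|\operatorname{tr}(\Psi_tB_\tau)|\le1$. Thus (7) gives $|m_{t,\tau}|\le2$.

The key property of the sampling rule is
$$\sum_\tau q_{t,\tau}\,m_{t,\tau}\le0. \tag{9}$$
To prove it, note that $p_t$ is the sum of the positive eigenvalues of $g_t$, so $r^\top g_tr\le\|r\|_2^2\,p_t$. The definition of $\pi_t$ gives $Np_t/\pi_t\le\mathbb E_xp_t/\bar\eta$. The left side of (9) is therefore at most
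$$\mathbb E_x\Big[\|r\|_2^2\,\frac{Np_t}{\pi_t}\Big]-\mathbb E_xp_t\le\Big(\frac\eta{\bar\eta}-1\Big)\mathbb E_xp_t\le0 .$$

### C.3 Concentration

Each sampled input contributes $\zeta=Nr^\top B_\tau r/\pi_t^2$ to $X_{t,\tau}$. We have $|\zeta|\le b$, and (7) gives $\mathbb E_x[\pi_t\zeta^2]\le b$. Since $\theta b\le1$, (5) yields
$$\mathbb E_{t-1}\exp\big(\pm\theta(X_{t,\tau}-m_{t,\tau}/T)\big)\le e^{\theta^2b/T}. \tag{10}$$
Moreover $|\theta m_{t,\tau}/T|\le2\theta/T\le1$. By (9) and $4/T\le b$,
$$\sum_\tau q_{t,\tau}\,e^{\theta m_{t,\tau}/T}\le1+4\theta^2/T^2\le e^{\theta^2b/T}.$$
In conditional expectation, the potential $\sum_\tau e^{\theta Z_\tau}$ therefore grows by a factor of at most $e^{2\theta^2b/T}$ per round. At the end of the pilot,
$$\mathbb E\sum_\tau e^{\theta Z_\tau}\le2|\mathcal H|^2e^{2\theta^2b}.$$

Put $\bar m_\tau=\frac1T\sum_tm_{t,\tau}$. Iterating (10) with the minus sign gives
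$$\mathbb E\sum_\tau e^{\theta(\bar m_\tau-Z_\tau)}\le2|\mathcal H|^2e^{\theta^2b}.$$
By Cauchy–Schwarz, $\mathbb E\sum_\tau e^{\theta\bar m_\tau/2}\le2|\mathcal H|^2e^{2\theta^2b}$. Hence
$$\mathbb P\big(\max_\tau\bar m_\tau>\gamma\big)\le2|\mathcal H|^2e^{2\theta^2b-\theta\gamma/2}=2|\mathcal H|^2e^{-\gamma^2/(32b)}=2|\mathcal H|^2e^{-JD}.$$

Finally, the definitions give
$$\Big(\int vv^\top d\nu-\Gamma\Big)_{hh'}=s\,\bar m_{(+1,h,h')}=-s\,\bar m_{(-1,h,h')}.$$
Outside the two failure events, every entry of this matrix is at most $s\gamma=\kappa/4$ in absolute value. Together with (8), this gives $\|\mathcal C_\star\|\le\kappa/2$. □

## D End-to-End Certification

### D.1 Proof of Theorem 5.3

Condition on an outcome of Steps 1 and 2 that satisfies the conclusions of Thm. 5.2. Fix $h$.

**Interpolation.** Let $X_t$ and $X'_t$ be independent Lévy processes starting at zero, defined as follows.

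- $X$ is the sum of a compound Poisson process with jump intensity $\nu$ and a Brownian motion with covariance $s\Sigma-\Gamma$.
- $X'$ is a Brownian motion with covariance $s\Sigma$ and drift $\int v\,d\nu=\lambda\mathbb E_xAr$.

For $t\in[0,1]$, set
$$u_t=\lambda\,\mathbb E_xAf+X_{1-t}+X'_t,\qquad\varphi(t)=\mathbb E\,G_h(u_t).$$
Then $u_0$ has the distribution of $u$ in Step 3. Also $u_1$ has the distribution of $\lambda U+\sqrt sW$, so $\varphi(1)=M(h)$.

The generator of $X'$ minus the generator of $X$ sends $F$ to
$$\int\partial_vF\,d\nu+\tfrac12\langle\Gamma,\nabla^2F\rangle-\int\big(F(\cdot+v)-F\big)\,d\nu=\mathcal C_\star F .$$
The two convolution semigroups commute, and all derivatives of $G_h$ are bounded. Therefore
$$\varphi^{(j)}(t)=\mathbb E\,\mathcal C_\star^jG_h(u_t)\qquad\text{for every }j.$$

Thm. 5.1 with $j=1$ gives $|\varphi'|\le\varphi/3$, so $\varphi(t)\le2M(h)$ on $[0,1]$. Taylor's theorem and Thm. 5.1 with $j=J$ then give
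$$\Big|M(h)-\sum_{j=0}^{J-1}\frac1{j!}\,\mathbb E\,\mathcal C_\star^jG_h(u)\Big|\le2\cdot3^{-J}M(h)\le\frac{M(h)}{2n}. \tag{11}$$

**Estimating the operator.** Let $\widehat{\mathcal C}$ denote $\mathcal C_1$ before truncation. Since $\mathbb E\nu_1=\nu$, we have $\mathbb E\widehat{\mathcal C}=\mathcal C_\star$.

Consider the functions $\chi(v)=\pm v_{h_1}v_{h_2}$ and $\chi(v)=\|v\|_\infty^3$. There are at most $3|\mathcal H|^2$ of them. Each satisfies $|\chi|\le a^2$ and $\int\chi^2d\nu\le a^2s$. Let
$$\xi=\max_\chi\int\chi\,d(\nu_1-\nu),\qquad\beta=\frac{\kappa}{8Ja^2s}=\frac{64D}\kappa .$$
Apply (5) with intensity $\nu/J$ and $\zeta=J\chi$. This is allowed because $\beta Ja^2\le1$. We obtain
$$\mathbb E\,e^{\beta(\xi-\kappa/4)}\le3|\mathcal H|^2e^{\beta^2Ja^2s-\beta\kappa/4}=3|\mathcal H|^2e^{-8D}.$$

We always have $\|\widehat{\mathcal C}\|\le\kappa/2+2\xi$. Truncation therefore implies $\xi>\kappa/4$. On that event, since $\beta\kappa\ge4$,
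$$\|\widehat{\mathcal C}\|\le4\xi\le\kappa\,e^{\beta(\xi-\kappa/4)}.$$
The mean $\overline{\mathcal C}=\mathbb E\,\mathcal C_1$ of the truncated operator thus satisfies
$$\|\overline{\mathcal C}\|\le\kappa,\qquad\|\overline{\mathcal C}-\mathcal C_\star\|\le3\kappa|\mathcal H|^2e^{-8D}\le\frac\kappa{4n}.$$

**Combining the errors.** The operators $\mathcal C_i$ and the vector $u$ are conditionally independent. Hence
$$\mathbb E\,Q(h)=\sum_{j=0}^{J-1}\frac1{j!}\,\mathbb E\,\overline{\mathcal C}^{\,j}G_h(u).$$
Write $\overline{\mathcal C}^{\,j}-\mathcal C_\star^j$ as a telescoping sum of $j$ products, each containing one factor $\overline{\mathcal C}-\mathcal C_\star$. By Thm. 5.1, replacing $\overline{\mathcal C}$ by $\mathcal C_\star$ changes the last sum by at most
$$\frac{\varphi(0)}{4n}\sum_{j\ge1}j3^{-j}\le\frac{M(h)}{2n}.$$
With (11), this gives $\mathbb E\,Q(h)\le(1+1/n)M(h)$.

The excluded outcomes of Steps 1 and 2 have probability at most $3|\mathcal H|^2e^{-D}\le1/(n|\mathcal H|)$. This proves the first claim. The second follows from $(1-2/n)(1+1/n)\le1-1/n$. □

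### D.2 Proof of Theorem 5.4

All three claims are immediate when $n<6/\alpha$, so assume $n\ge6/\alpha$.

**Certificate.** The vector in Step 5 is nonnegative by Thm. 5.3, and it sums to one. The released student has distribution
$$\Big(1-\frac2n\Big)P+\Big(M^\circ-\Big(1-\frac2n\Big)P\Big)=M^\circ .$$
This does not depend on $f$. Take $\overline{\mathcal A}(y,f_r)$ to be a draw from $M^\circ$.

**Accuracy.** For every vector $z$, we have $\sum_hG_h(z)z_h\ge\max_hz_h-\log|\mathcal H|$. Apply this to $z=\lambda U+\sqrt sW$ and take expectations. Since $\mathbb E\max_hz_h\ge\lambda\max_hU_h$,
$$\lambda\sum_hM(h)U_h+\sqrt s\,w\ge\lambda\max_hU_h-d .$$
So $M$ has excess risk at most $d/\lambda+w/\sqrt N=2\alpha/3$. Because $|U_h|\le1$, the uniform component of $M^\circ$ adds at most $2/n\le\alpha/3$.

**Labels.** Step 1 costs at most $\pi_0$ in expectation. Given $\bar\eta$, each of Steps 2, 3 and 4 costs at most $\pi_0+2N\bar\eta$. Step 5 contributes at most $(2/n)\,n=2$.

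We have $\mathbb E\bar\eta=2\eta+4D/\pi_0$ and $\pi_0^2\ge8ND$. The total expected cost is therefore at most
$$12\eta N+7\pi_0+2 .$$
Finally, $\pi_0=O(\lambda J^{5/2}\sqrt{Ds})$ and $s\le D\le7s+\log12n$. Substituting the parameters gives (4). □

## E Proof of Theorem 5.5

We identify binary labels with bits and use classification accuracy as the utility. Split the pool into $k$ equal cells, and let $\mathcal H$ consist of all classifiers that are constant on each cell. Put $\omega=50\alpha$ and assume $n\ge k/\alpha^2$. We may assume that no label is bought twice.

Draw $z\in\{0,1\}^k$ uniformly and set $\sigma_j=2z_j-1$. In both constructions below, the labels are independent given $z$. Their average in cell $j$ has conditional mean $\frac12+\sigma_j\omega$ and standard deviation at most $\frac12\sqrt{k/n}$.

Let $e_j=\mathbb P(\hat h_j\ne z_j)$, and let $n_j$ be the expected number of labels bought in cell $j$. Write $\bar e$ and $\bar n$ for their averages over $j$. Comparing $\hat h$ with the classifier $z$ gives $\alpha\ge2\omega\bar e-\sqrt{k/n}$. Hence
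$$\bar e\le0.02 . \tag{12}$$

### E.1 A perfect teacher

Draw each label in cell $j$ from $\mathrm{Bernoulli}(\frac12+\sigma_j\omega)$, and let $f=y$. Then $\eta=0$.

Form $y^j$ from $y$ as follows. Each label in cell $j$ that equals $z_j$ is flipped independently with probability $2\omega/(\frac12+\omega)\le4\omega$. Let $z^j$ be $z$ with its $j$-th bit flipped. The pair $(z^j,y^j)$ has the same distribution as $(z,y)$.

Run $\mathcal U(y,y)$ and $\mathcal U(y,y^j)$ with the same randomness. The runs agree unless the first one buys a label that is flipped in $y^j$. This has probability at most $4\omega n_j$. Therefore
$$\mathbb P\big(\mathcal U(y,y^j)_j=z_j\big)\ge1-e_j-4\omega n_j .$$
On the other hand, $\mathbb P(\mathcal U(y^j,y^j)_j=z_j)=e_j$. By (1) with $\varepsilon=1$ and $\delta=1/10$,
$$\mathbb P\big(\mathcal U(y,y^j)_j=z_j\big)\le7.4\,e_j+0.38 .$$
Averaging over $j$ and using (12) gives $4\omega\bar n\ge0.4$. Thus the expected cost is
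$$k\bar n\ge\frac{k}{500\alpha}.$$
Some fixed pair $f=y$ attains this cost. This proves the theorem when $\eta_0<400\alpha$.

### E.2 An imperfect teacher

Now suppose $\eta_0\ge400\alpha$. Put $\rho=\eta_0/4$, so that $\omega\le\rho/2$. This part is a standard Assouad argument and does not use the certificate.

Let $f$ equal $0$ on half of each cell and $1$ on the other half. In cell $j$, obtain $y$ by flipping the zeros of $f$ with probability $\rho+\sigma_j\omega$ and its ones with probability $\rho-\sigma_j\omega$.

In either order, the KL divergence between $\mathrm{Bernoulli}(\rho+\omega)$ and $\mathrm{Bernoulli}(\rho-\omega)$ is at most $16\omega^2/\rho$. Given $z_j=1$, the expected number of labels bought in cell $j$ is at most $2n_j$. By the chain rule, the KL divergence between the transcripts given $z_j=1$ and given $z_j=0$ is at most $32\omega^2n_j/\rho$. Pinsker's inequality gives
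$$1-2e_j\le4\omega\sqrt{n_j/\rho}.$$
By (12) and Jensen's inequality, $\bar n\ge\rho/(18\omega^2)$. The expected cost is therefore $\Omega(\eta_0k/\alpha^2)$.

By Hoeffding's inequality, $\mathbb P(\eta>\eta_0)\le e^{-n\eta_0^2/8}$. This event contributes at most $ne^{-n\eta_0^2/8}$ to the expected cost, which tends to zero as $n$ grows. For large $n$, some fixed $y$ with $\eta\le\eta_0$ therefore has expected cost $\Omega(\eta_0k/\alpha^2)$. In the present range this term dominates $k/\alpha$, which completes the proof. □
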